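\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathcal E}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\bz}{{\mathbf z}}

\begin{document}
\title{Root Expansions and Natural Boundaries for M/G/s Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The waiting time transform of the M/G/1 queue with bounded service times is meromorphic of order one. We show that this can fail for every number $s\geq2$ of servers. If the service time takes two values with irrational ratio then, for all but countably many stable arrival rates, the transform has infinitely many arcs across which it cannot be continued. It therefore cannot be built from meromorphic functions by finitely many algebraic operations, compositions, quadratures and scalar Wiener-Hopf factorizations. For two servers, again outside countably many rates, every finitely supported non-lattice service law produces such an arc, ending at the dominant singularity. Finitely supported lattice laws have elementary transforms.

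For a class of service laws with bounded support that includes the uniform laws, the transform is meromorphic, and beyond the maximal service time the tail is an absolutely convergent series over the roots of an explicit system. For all but countably many rates the number of poles then grows exponentially.
\end{abstract}
\subjclass{Primary 60K25; Secondary 30B40, 44A10}
\keywords{M/G/s, Waiting Times, Characteristic Roots, Natural Boundary}
\maketitle

\section{Unfinished Workload with Several Servers}

Consider the first-come first-served queue with $s\geq2$ servers, Poisson arrivals of rate $\lambda$, and independent service times distributed as $Y>0$. Throughout, $Y$ is bounded, time is scaled so that the largest point of its support is $1$, and $0<\lambda<\lambda_c=s/\E[Y]$. Each job is added to the unfinished workload of a least loaded server, with ties broken at random. The steady-state workload vector $V$ is exchangeable, its coordinates differ by at most $1$, and the waiting time has the law of $W=\min_iV_i$. Write
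\[
B(z)=\E[e^{-zY}],\qquad \psi(\theta)=\E[e^{-\theta W}],\qquad w=1-\theta/\lambda .
\]

With one server the Pollaczek-Khinchine formula reads
\begin{equation}\label{PK}
\psi(\theta)=\frac{(1-\lambda\E[Y])\,\theta}{\lambda(B(\theta)-w)} .
\end{equation}
Wenocur \cite{wen} treats one server with renewal arrivals. Under conditions on the characteristic roots he represents $\psi$ by a Hadamard product, and the tail by a series of exponentials. Kuznetsov and Peng \cite{kp} give the corresponding product for L\'evy processes with bounded positive jumps.

No counterpart of (\ref{PK}) has been found for several servers (cf.\ Kingman \cite{king}). Pollaczek \cite{pol} reduces the problem to integral equations, and for M/G/2 the analysis is carried further by Hokstad \cite{hok}, Cohen \cite{coh} and Knessl et al.\ \cite{kne}. Their explicit cases have a rational service transform or a constant service time. We examine the singularities of $\psi$ and find an obstruction to any general formula of the single-server kind. To our knowledge it has not been observed before.

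Call $\theta$ a \emph{root} if there is $\bz=(z_1,\dots,z_s)$ with
\begin{equation}\label{system}
B(z_1)=\dots=B(z_s)=w,\qquad z_1+\dots+z_s=\theta .
\end{equation}
For rational $B$, systems of this kind appear in Bertsimas \cite{ber} and Adan et al.\ \cite{adan}.

A \emph{full period} is a maximal time interval on which $W>0$. Let $\mu_+(D)$ and $\mu_-(D)$ be the rates at which full periods respectively begin and end with $V\in D$. These are symmetric measures on $[0,1]^s$ with the same finite mass. Put
\[
\nu=\mu_+-\mu_-,\qquad \hat\nu(\bz)=\int e^{-\bz\cdot v}\,\nu(dv).
\]

\section{Natural Boundary and Representation Results}

This section states the results. The three theorems are proved in Sections \ref{secSeries} to \ref{secDens}.

\begin{defin}\label{defArc}
In some complex affine coordinate let $\Gamma=\{\gamma(y)+iy: y\in I\}$, where $\gamma$ is real and continuous on an open interval $I$. We call $\Gamma$ a \emph{natural boundary arc} of $\psi$ if $\psi$ continues analytically from $\Re\theta>0$ to a collar $\{\gamma(y)+h+iy: y\in I,\ 0<h<\delta\}$ and is unbounded in the collar near every point of $\Gamma$.
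\end{defin}

\begin{thm}\label{thmArcs}
Let $s\geq2$, and let $Y$ take exactly two values $\alpha$ and $1$, with $\alpha$ irrational. For all but countably many $\lambda\in(0,\lambda_c)$, the transform $\psi$ has a natural boundary arc at $2\pi in-s\log n+O(1)$ for every sufficiently large integer $n$.
\end{thm}

With two servers we can treat every finitely supported law, and the obstruction lies at the dominant singularity.

\begin{thm}\label{thmTwo}
Let $s=2$, and let $Y$ take finitely many values, at least one of them irrational. Let $\theta_0<0$ solve $B(\theta_0/2)=1-\theta_0/\lambda$. For all but countably many $\lambda\in(0,\lambda_c)$, some real interval $(\theta_0-\delta,\theta_0)$ is a natural boundary arc of $\psi$. For these $\lambda$ there are no positive $C,\gamma,\epsilon$ such that
\begin{equation}\label{gap}
P(W>t)=Ce^{-\gamma t}+O(e^{-(\gamma+\epsilon)t}).
\end{equation}
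\end{thm}

With one server, (\ref{gap}) follows from (\ref{PK}) for every bounded $Y$. The irrationality assumptions cannot be dropped, as Crommelin's argument \cite{cro} for M/D/s shows. Its lattice form below is not new; a similar chain is used in \cite{gm}.

\begin{prop}\label{propLattice}
If all values of $Y$ are multiples of some $h>0$, then $\psi$ is a rational function of $\theta$ and $e^{-h\theta}$.
\end{prop}
\noindent{\bf Proof}
At the times $kh$ record the number $Q$ of waiting customers and the \emph{phase}, which is the list of residual service times rounded up to multiples of $h$. The phase determines the number $d\leq s$ of servers that are or become free in the next interval. If $A$ customers arrive in it, then $\min(d,Q+A)$ services begin in it, and at its end each of these has rounded residual equal to its whole service time. So we have a Markov chain with finitely many phases.

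Unless $Q+A<d$, all $d$ servers start a job and $Q$ becomes $Q+A-d$. Hence the row vector $\Pi(y)$ of generating functions of $Q$, split by phase, satisfies
\[
\Pi(y)\bigl(I-e^{\lambda h(y-1)}M(y)\bigr)=\beta(y).
\]
Here $M$ is polynomial in $1/y$, and $\beta$ is a Laurent polynomial accounting for the finitely many exceptional transitions. The determinant tends to $1$ as $y\to-\infty$, so the system can be solved for $\Pi$. Finally $\psi(\theta)=\E[w^Q]$ by the distributional form of Little's law \cite{ks}.
\qed

\medskip
Natural boundaries are used as evidence against closed forms in statistical mechanics \cite{ge,nic}. We make this precise with a notion of Khovanskii. A germ is \emph{countably singular} if there is a countable set $E$ such that the germ continues meromorphically along every path that avoids $E$ after its starting point. These are the ${\mathcal S}$-functions of \cite[Chapter 5]{kho}. It is proved there that they are closed under arithmetic operations, composition, differentiation, indefinite integration, and the solution of algebraic and of linear differential equations.

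\begin{cor}\label{corNo}
Under the hypotheses of Theorem \ref{thmArcs} or \ref{thmTwo}, with $\lambda$ outside the exceptional set, $\psi$ is not countably singular. It cannot be obtained from functions meromorphic in the plane, and inverses of entire functions of finite order, by finitely many of the operations just listed and scalar Wiener-Hopf decompositions as in Lemma \ref{lemWH}.
\end{cor}
\noindent{\bf Proof}
Given a countable $E$, choose a horizontal segment of the collar which, with its endpoint on $\Gamma$, misses $E$. It can be reached from $\Re\theta>0$ by a path that misses $E$. A meromorphic continuation to that endpoint would make $\psi$ bounded near the neighboring points of $\Gamma$, which is false.

The starting functions are countably singular. For the inverses take $E$ to consist of the critical values and the asymptotic values, the latter being finite in number by the Denjoy-Carleman-Ahlfors theorem. Now apply Khovanskii's theorem and Lemma \ref{lemWH}.
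\qed

\medskip\noindent{\bf Remark}
For two servers and finitely many service values, outside countably many rates, $\psi$ thus has a closed form in this sense if and only if the values are commensurate. The corollary does not exclude infinite series, or definite integrals depending on a parameter.

\medskip
The last theorem concerns laws whose transform has a single dominant term, of the kind studied in \cite{wen}:
\begin{equation}\label{core}
B(z)=c\,e^{-z}(-z)^{-m}(1+o(1))\quad\text{uniformly as }\Re z\to-\infty,
\end{equation}
with $c>0$ and $m\geq0$. This holds with $m=0$ whenever $P(Y=1)>0$. An integration by parts shows that it holds with $m=1$ whenever $Y$ has a density of bounded variation with a positive left limit at $1$. For a solution of (\ref{system}) put
\begin{equation}\label{resid}
r(\bz)=\hat\nu(\bz)\Bigl(1+\sum_{i=1}^s\frac1{\lambda B'(z_i)}\Bigr)^{-1}\prod_{i=1}^s\frac{w-1}{z_iB'(z_i)} .
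\end{equation}

\begin{thm}\label{thmDens}
Let $s\geq2$, and let (\ref{core}) hold with $m>0$.

(a) For every $\lambda\in(0,\lambda_c)$, $\psi$ is meromorphic in the plane and each of its poles is a root. All but finitely many poles are simple, with residue equal to the sum of $r(\bz)$ over the ordered solutions $\bz$ of (\ref{system}) at that pole. For $t>1$,
\begin{equation}\label{tail}
P(W>t)=-\sum_{\rm poles}{\rm Res}\bigl(\psi(\theta)e^{\theta t}/\theta\bigr),
\end{equation}
and the series converges absolutely.

(b) For all but countably many $\lambda\in(0,\lambda_c)$ there is $a>0$ such that $\psi$ has at least $e^{a\rho}$ poles in $|\theta|\leq\rho$ for all large $\rho$. In particular $\psi$ is then not a quotient of Hadamard products of finite genus.
\end{thm}

\section{Examples}

\begin{example} M/G/1 \end{example}
As a check, put $s=1$ in (\ref{resid}) and let $p_0=1-\lambda\E[Y]$. Then $\hat\nu(z)=\lambda p_0(B(z)-1)$, which equals $-p_0\theta$ at a root. This gives $r=p_0\theta/(1+\lambda B'(\theta))$, the residue of (\ref{PK}).

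\begin{example} Two job lengths \end{example}
Let $Y$ be $\alpha$ or $1$ with equal probabilities. With one server $\psi$ is elementary for every $\alpha$. With $s\geq2$ it is elementary for $\alpha=7/10$, whereas Corollary \ref{corNo} applies to $\alpha=1/\sqrt2$.

\begin{example} M/U/s \end{example}
If $Y$ is uniform on $[b,1]$ then (\ref{core}) holds with $m=1$ and $c=1/(1-b)$. By Theorem \ref{thmDens} the tail expansion of \cite{wen} survives with several servers for $t>1$. For all but countably many rates the Hadamard product does not.

\section{The Root Series}\label{secSeries}

Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent service times, and let $N(x)=\#\{k\geq0:S_k\leq x\}$. For any $|w|>1$ put $g_w(x)=\E[w^{-N(x)}]$, so that $|g_w|\leq1$. Summing over the values of $N(x)$ gives
\begin{equation}\label{ghat}
\hat g_w(z)=\int_0^\infty e^{-zx}g_w(x)\,dx=\frac{1-B(z)}{z(w-B(z))}\qquad\text{when }B(\Re z)<|w| .
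\end{equation}
Treating $\xi$ and $w$ as independent variables, define
\begin{equation}\label{Fdef}
F(\xi,w)=\int\nu(dv)\int_0^\infty e^{-\xi x}\prod_{i=1}^sg_w(x-v_i)\,dx .
\end{equation}
This function is analytic for $\Re\xi>0$, $|w|>1$.

\begin{lem}\label{lemIdentity}
If $\Re\theta>0$ and $w=1-\theta/\lambda$ satisfies $|w|>1$, then
\[
\psi(\theta)=P(W=0)+F(\theta,w).
\]
\end{lem}
\noindent{\bf Proof}
Starting from workloads $v$, assign jobs one after another without letting time pass. Let $M_n$ be the least workload after $n$ assignments, and set $u(v)=\sum_{n\geq0}w^{-n}\E[e^{-\theta M_n}]$. Lowering every workload by $\tau$ multiplies $u$ by $e^{\theta\tau}$. After one assignment the mean of $u$ is $w(u(v)-e^{-\theta\min v})$.

The bounded stationary process $u(V)1_{\{W>0\}}$ has mean rate of change zero. Inside a full period its drift is
\[
\theta u+\lambda\bigl(w(u-e^{-\theta W})-u\bigr)=-\lambda we^{-\theta W}.
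\]
Its remaining jumps occur where full periods begin and end. Therefore
\begin{equation}\label{balance}
\lambda w\,\E[e^{-\theta W};W>0]=\int u\,d\nu .
\end{equation}

Give each server its own independent sequence of jobs. Then $M_0\leq M_1\leq\dots$ are the points $v_i+S^{(i)}_k$ in increasing order. The step function $\prod_iw^{-N_i(x-v_i)}$ jumps by $w^{-n-1}(1-w)$ at $M_n$, and $1-w=\theta/\lambda$. Hence
\[
\int_0^\infty e^{-\theta x}\prod_ig_w(x-v_i)\,dx=\frac1\theta+\frac{u(v)}{\lambda w}.
\]
Integrate against $\nu$, which has total mass zero, and use (\ref{balance}).
\qed

\medskip
For the rest of this section assume (\ref{core}), with $m\geq0$.

\begin{lem}\label{lemZeta}
On some right half plane there is an analytic function $\zeta$ such that the solutions of $B(z)=e^\ell$ are exactly the points $\zeta(\ell-2\pi ij)$, $j\in{\mathbb Z}$, and they are simple. Moreover $\Re\zeta(\ell)\leq-\Re\ell$, and uniformly as $\Re\ell\to\infty$
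\begin{equation}\label{zetaAsym}
\zeta(\ell)=-\ell-m\log\ell+\log c+o(1),\qquad\zeta'(\ell)\to-1 .
\end{equation}
\end{lem}
\noindent{\bf Proof}
On a half plane $\Re z<-L$ there is a branch
\[
\log B(z)=-z-m\log(-z)+\log c+o(1).
\]
By Cauchy's estimate its derivative tends to $-1$. Take $L$ so large that the derivative is within $1/2$ of $-1$, which makes the branch univalent.

Since $|B(z)|\leq\max(1,e^{-\Re z})$, every solution of $B(z)=e^\ell$ with $\Re\ell>L+1$ has $\Re z\leq-\Re\ell$. So the inverse, which exists at large real $\ell$ and has derivative bounded by $2$, continues along every segment in $\Re\ell>L+1$. This defines $\zeta$. The formula for $\log B$ gives $-\zeta(\ell)/\ell\to1$ and then (\ref{zetaAsym}).
\qed

\medskip
Let $w=1-\theta/\lambda$, take a branch of $\log w$ with $|\arg w|\leq2\pi$, and put
\[
z_j=\zeta(\log w-2\pi ij),\qquad c_j=\frac{w-1}{z_jB'(z_j)} .
\]
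Thus $c_j$ is the residue of $\hat g_w$ at $z_j$. Below, $K$ denotes various constants. By Lemma \ref{lemZeta} we can fix $R$ so large that for $|\theta|\geq R-1$ and every $\lambda<\lambda_c$
\begin{equation}\label{bounds}
\begin{gathered}
\Re z_j\leq-1,\qquad|\Im z_j-2\pi j|\leq K,\qquad\Im(z_{j+1}-z_j)\geq\pi,\\
|c_j|\leq3/|z_j|,\qquad|dz_j/d\theta|\leq1/(2s).
\end{gathered}
\end{equation}
For $\bj\in{\mathbb Z}^s$ write $\bz_\bj=(z_{j_1},\dots,z_{j_s})$ and
\[
n(\bj)=\sum_ij_i,\qquad Z_\bj=\sum_iz_{j_i},\qquad C_\bj=e^{Z_\bj}\,\hat\nu(\bz_\bj)\prod_ic_{j_i}.
\]
Since $\nu$ is carried by $[0,1]^s$, the factor $e^{Z_\bj}\hat\nu(\bz_\bj)$ is bounded. Hence
\begin{equation}\label{conv}
|C_\bj|\leq K\prod_i\frac1{1+|j_i|},\qquad\sum_{n(\bj)=n}\ \prod_i\frac1{1+|j_i|}\leq\frac K{(1+|n|)^{1/2}} .
\end{equation}
The second bound follows by convolving $s$ copies of $(1+|j|)^{-1+1/(2s)}$.

\begin{prop}\label{propSeries}
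For $|\theta|>R$ and $\Re\theta>0$,
\begin{equation}\label{series}
\psi(\theta)=H(\theta)+e^{-\theta}\sum_{\bj\in{\mathbb Z}^s}\frac{C_\bj(\theta)}{\theta-Z_\bj(\theta)},
\end{equation}
where $H$ is analytic and $O(1+e^{-\Re\theta})$ on $|\theta|>R$. The series converges absolutely and locally uniformly on $|\theta|>R$ outside the closure of the set of roots. A zero of the denominator of the term $\bj$ is simple, and that term, with the factor $e^{-\theta}$, has residue $r(\bz_\bj)$ there.
\end{prop}
\noindent{\bf Proof}
If $|B(z)/w-1|\leq1/4$, then by Lemma \ref{lemZeta} the point $z$ is at distance less than $1$ from some $z_j$. So $\hat g_w(z)=O(1/|z|)$ outside the disjoint unit discs about the $z_j$. By Lemma \ref{lemSum} the entire function $\hat g_w(z)-\sum_jc_j/(z-z_j)$ tends to zero outside the discs. By the maximum principle it does so inside them too, and so it vanishes. The same lemma now gives $g_w(x)=\sum_jc_je^{z_jx}$ in $L^s(0,\infty)$.

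Let $H$ be $P(W=0)$ plus the part of (\ref{Fdef}) with $x\leq1$. For $x>1$ every $x-v_i$ is positive. By H\"older's inequality we may multiply the $s$ expansions and integrate term by term, which gives (\ref{series}).

We have $|Z_\bj'|\leq1/2$. If $|\theta-Z_\bj(\theta)|=\delta\leq1/2$, then $Z_\bj$ is a contraction of the closed disc of radius $2\delta$ about $\theta$, so that disc contains a root. Also $\Im Z_\bj=2\pi n(\bj)+O(1)$. On a compact set missing the closure of the roots, the denominators are therefore at least $(1+|n(\bj)|)/K$, and (\ref{conv}) gives convergence. A change of branch of $\log w$ only permutes the terms. The residue follows from $dz_j/d\theta=-1/(\lambda B'(z_j))$.
\qed

\medskip
Use the principal logarithm on the half plane $\Im\theta\geq R$. There is $n_0$, independent of $\lambda$, such that for $n(\bj)\geq n_0$ the function $Z_\bj$ is a contraction of this half plane. Denote its fixed point by $\theta_\bj$. By the implicit function theorem $\theta_\bj$ is real analytic in $\lambda\in(0,\lambda_c)$. On the half plane,
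\begin{equation}\label{lower}
|\theta-Z_\bj(\theta)|\geq|\theta-\theta_\bj|/2 .
\end{equation}

\section{Light Traffic Asymptotics}

A root contributes a singularity only if the unknown numerator $\hat\nu$ is nonzero there. We verify this by following the root as $\lambda\to0$.

\begin{lem}\label{lemAnalytic}
The function $\hat\nu(\bz)/(\lambda P(V=0))$ is analytic in $(\lambda,\bz)$ near $(0,\lambda_c)\times{\mathbb C}^s$. Also $\E[e^{\epsilon W}]<\infty$ for some $\epsilon>0$.
\end{lem}
\noindent{\bf Proof}
Consider a period during which the system is not empty, with $N_b$ customers and length $T_b\leq N_b$. Between arrivals the total workload increases by at most $1$. When it is large all servers are busy, so its mean increment is close to $\E[Y]-s/\lambda<0$. When it is bounded, the next arrival finds the system empty with probability bounded below. The geometric drift criterion \cite[Chapter 15]{mt} gives $\E[e^{\epsilon N_b}]<\infty$ for some $\epsilon>0$. Since $W\leq N_b$ throughout the period, $W$ also has an exponential moment.

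These periods begin at rate $\lambda P(V=0)$. So the function in question is the mean, over one period, of a sum of at most $2N_b$ terms $\pm e^{-\bz\cdot v}$ with $v\in[0,1]^s$. The law of a period at rate $\lambda$ has density $(\lambda/\lambda_0)^{N_b-1}e^{-(\lambda-\lambda_0)T_b}$ with respect to its law at rate $\lambda_0$. Dominated convergence gives analyticity for complex $\lambda$ near $\lambda_0$.
\qed

\begin{lem}\label{lemNonzero}
Let $(\theta,\bz)$ be a solution of (\ref{system}) that depends real analytically on $\lambda\in(0,\lambda_1)$, where $\lambda_1\leq\lambda_c$. Suppose $z_i/\log\lambda\to1$ for each $i$ as $\lambda\to0$. Then $\hat\nu(\bz)=0$ for at most countably many $\lambda$.
\end{lem}
\noindent{\bf Proof}
By Lemma \ref{lemAnalytic} it suffices to show that $\hat\nu(\bz)\neq0$ for small $\lambda$.

Feed an infinite-server queue with the same customers. If $W=0$ throughout $[-1,0]$, the two systems hold the same residual service times at time $0$. Otherwise, at some time in $[-1,0]$ the current non-empty period has had $k\geq s$ arrivals and has lasted at most $k$. Then there are at least $k$ arrivals in $[-1-k,0]$. This has probability at most
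\[
\sum_{k\geq s}\frac{(\lambda(k+1))^k}{k!}=O(\lambda^s).
\]

The residual times in the infinite-server queue form a Poisson process with intensity $\lambda P(Y>x)\,dx$. The transform of this intensity at $z_k$ is $\lambda(1-B(z_k))/z_k=\theta/z_k$. A full period begins when an arrival finds exactly $s-1$ servers busy. So, up to $O(\lambda^{s+1})$ in total variation, $\mu_+$ is a measure with transform
\begin{equation}\label{main}
\frac{\lambda e^{-\lambda\E[Y]}}{s!}\sum_iB(z_i)\prod_{k\neq i}\frac\theta{z_k}
=e^{-\lambda\E[Y]}\,\frac{(\lambda-\theta)\,\theta^s}{s!\,z_1\cdots z_s}.
\end{equation}
Since $\theta/z_i\to s$ and $|\theta|\to\infty$, the modulus of (\ref{main}) tends to infinity.

If $v\in[0,1]^s$ has $k$ nonzero coordinates, then $|e^{-\bz\cdot v}|\leq\lambda^{-k-o(1)}$. The error in $\mu_+$ thus contributes at most $\lambda^{1-o(1)}$. The same is true of $\mu_-$, because it has mass $O(\lambda^s)$ and is carried by vectors with a zero coordinate. Hence $|\hat\nu(\bz)|\to\infty$.
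\qed

\begin{cor}\label{corNonzero}
Assume (\ref{core}). For all but countably many $\lambda$, the residue $r(\bz_\bj)$ at $\theta_\bj$ is nonzero for every $\bj$ with $n(\bj)\geq n_0$.
\end{cor}
\noindent{\bf Proof}
Fix $\bj$ and let $\lambda\to0$. At $\theta_\bj$ we have $\log w=\log(1/\lambda)+\log(\lambda-\theta_\bj)$, and (\ref{zetaAsym}) gives $z_{j_i}\sim-\log w$. Hence $\theta_\bj=O(\log(1/\lambda))$ and $z_{j_i}/\log\lambda\to1$. Apply Lemma \ref{lemNonzero} and take the union over $\bj$.
\qed

\section{Comparison with a Hypocycloid}

We prove Theorem \ref{thmArcs}. Fix $\lambda$ outside the exceptional set of Corollary \ref{corNonzero}.

The roots with a given $n(\bj)$ will turn out to be dense in a small set, close in shape to a filled hypocycloid with $s$ cusps (a segment if $s=2$). Density alone is not enough. By an example of Wolff, a series of simple fractions with poles inside a region can continue across the boundary of that region (see \cite{rs}). We therefore find roots lying exactly on the outer boundary. The limit argument that we then apply to them is classical \cite{rs}.

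\subsection{The clusters}
Let $p=P(Y=\alpha)$ and $q=1-p$. Let $\Delta(x)=x+O(x^2)$ be the solution near $0$ of $e^{-\Delta}+xe^{-\alpha\Delta}=1$. Substitution in $B(z)=w$ shows that for large $|w|$
\[
z_j=2\pi ij-\log(w/q)+\Delta(\eta e^{-2\pi ij\alpha}),\qquad\eta=(p/q)(w/q)^{\alpha-1}.
\]
For large $n$ choose $\kappa$ with $\kappa^s=-e^{-2\pi in\alpha}$. If $n(\bj)=n$, define $\phi$ by $e^{-2\pi ij_k\alpha}=\kappa e^{i\phi_k}$. Then $\phi$ lies on the torus
\[
{\mathbb T}=\{\phi\in({\mathbb R}/2\pi{\mathbb Z})^s:\ \phi_1+\dots+\phi_s=\pi\},
\]
and $\bj\mapsto\phi$ is injective because $\alpha$ is irrational. The equation for $\theta_\bj$ becomes
\begin{equation}\label{clusterEq}
\theta=2\pi in-s\log(w/q)+\sum_k\Delta(\kappa\eta e^{i\phi_k}).
\end{equation}

Let $\omega_n$ be the solution in $\Im\theta\geq R$ of (\ref{clusterEq}) with the last sum omitted. Then
\[
\Re\omega_n=-s\log n+O(1),\qquad\Im\omega_n=2\pi n+s\pi/2+o(1).
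\]
Let $\eta_n\to0$ be the value of $\eta$ at $\omega_n$, and write $\theta=\omega_n+\kappa\eta_nT$. Equation (\ref{clusterEq}) takes the form
\[
T=T_\infty(\phi)+o(1),\qquad T_\infty(\phi)=\sum_ke^{i\phi_k},
\]
uniformly for $|T|\leq3s+1$ and complex $\phi$ with $|\Im\phi_k|\leq1$. By Rouch\'e's theorem it has a unique solution $T_n(\phi)$ in that disc, and this solution is analytic and symmetric in $\phi$. By Cauchy's estimates $T_n\to T_\infty$ in $C^2({\mathbb T})$.

Call $\omega_n+\kappa\eta_nT_n({\mathbb T})$ the $n$-th \emph{cluster}. It is compact and lies within $o(1)$ of $\omega_n$. For large $n$ it contains all the roots in the half strip
\[
\Re\theta>\Re\omega_n-1,\qquad|\Im\theta-\Im\omega_n|<1 .
\]
Indeed such a root has $n(\bj)=n+O(1)$, and neighboring clusters are $2\pi+o(1)$ apart in height. So (\ref{series}) continues $\psi$ to every point of the half strip that can be joined in it to $\Re\theta>0$ without meeting the cluster.

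\subsection{Roots on the outer boundary}
Put $\phi(t)=(t,\dots,t,\pi-(s-1)t)$. With $A$ as in Lemma \ref{lemHypo}, consider
\[
J_{n,\tau}=\Re T_n-A(\Im T_n-\tau)^2\quad\text{on }{\mathbb T}.
\]
By that lemma $J_{\infty,0}$ attains its maximum only at the $s$ permutations of $\phi(0)$, and these maxima are nondegenerate. For large $n$ and $|\tau|\leq\tau_0$, with $\tau_0$ small, $J_{n,\tau}$ is a small symmetric $C^2$ perturbation of it. So $J_{n,\tau}$ has exactly $s$ maximizers, which are permutations of each other and depend continuously on $\tau$.

By uniqueness, the maximizer near $\phi(0)$ is fixed by the permutations of the first $s-1$ coordinates. It therefore equals $\phi(t_n(\tau))$ for some small $t_n(\tau)$, and $t_n(\tau)\to t_\infty(\tau)$. We have $t_\infty(0)=0$. Also $t_\infty(\tau_0)\neq0$, since the derivative of $J_{\infty,\tau}(\phi(t))$ at $t=0$ is $4A(s-1)\tau$. Hence for large $n$ the range of $t_n$ contains an open interval $I$.

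For small $t$ the function $\Im T_n(\phi(t))$ is strictly increasing, as its limiting derivative at $0$ is $2(s-1)$. So $\Gamma=\{T_n(\phi(t)):t\in I\}$ is a graph as in Definition \ref{defArc}. Each $T_*=T_n(\phi(t))\in\Gamma$ maximizes $\Re T-A(\Im T-\tau)^2$ over $T_n({\mathbb T})$ for some $\tau$. This has two consequences.
\begin{enumerate}
\item The only preimages of $T_*$ in ${\mathbb T}$ are the $s$ permutations of $\phi(t)$.
\item The ray $T_*+h$, $h>0$, misses $T_n({\mathbb T})$, and for $h\leq1$ its distance from that set is at least $h/K$.
\end{enumerate}
By (2), $\psi$ continues along these rays to a collar of $\Gamma$.

\subsection{Completion of the proof}
The index $\bj=(k,\dots,k,n-(s-1)k)$ corresponds to $\phi(t)$ with $e^{it}=\kappa^{-1}e^{-2\pi ik\alpha}$. These $t$ are dense, so the corresponding roots include a dense subset of $\Gamma$.

Let $\theta_\bj$ be such a root on $\Gamma$, and let $\theta\to\theta_\bj$ along its ray. The terms of (\ref{series}) from other clusters have a bounded sum. By (\ref{lower}) and (2), the ratio $(\theta-\theta_\bj)/(\theta-Z_{\bj'}(\theta))$ is bounded uniformly over all $\bj'$ with $n(\bj')=n$. By (1) it tends to zero unless $\bj'$ is one of the $s$ permutations of $\bj$. Dominated convergence, justified by (\ref{conv}), gives
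\[
(\theta-\theta_\bj)\,\psi(\theta)\to s\,r(\bz_\bj)\neq0 .
\]
So $\psi$ is unbounded near a dense subset of $\Gamma$, and hence near every point of $\Gamma$.
\qed

\section{The Dominant Singularity for Two Servers}

We prove Theorem \ref{thmTwo}. Let $Y$ take the values $1=\alpha_0>\dots>\alpha_d$ with positive probabilities $p_l$. For $\phi\in({\mathbb R}/2\pi{\mathbb Z})^d$, with $\phi_0=0$, put
\[
B_\phi(z)=\sum_lp_le^{-i\phi_l-\alpha_lz}.
\]
Then $B(2\pi ij+z)=B_{\phi^j}(z)$, where $\phi^j_l=2\pi j\alpha_l$. For real $x$, the case of equality in the triangle inequality shows that
\begin{equation}\label{rigid}
B_\phi(z)=B(x),\ \ \Re z\geq x,\ \ |\Im z|\leq\pi\quad\Longrightarrow\quad z=x,\ \ \phi=0 .
\end{equation}

\subsection{A family of real roots}
For $x<0$ consider the probability vector $\pi_l(x)=p_le^{-\alpha_lx}/B(x)$. The equation $B_\phi(x+\Xi)=B(x)$ reads
\begin{equation}\label{XiEq}
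\sum_l\pi_l(x)e^{-i\phi_l-\alpha_l\Xi}=1 .
\end{equation}
Apply the implicit function theorem uniformly over the compact simplex of probability vectors. For small $\phi$ it gives an analytic solution $\Xi(x,\phi)$. The derivatives $\pi_l'$ are bounded, so $\Xi$ and $\partial_x\Xi$ are $O(|\phi|)$ uniformly in $x$.

When $\phi=\phi^j$ is small, the pair $z_1=2\pi ij+x+\Xi$, $z_2=\overline{z}_1$ solves (\ref{system}) with $\theta=\lambda(1-B(x))$ exactly when
\[
\lambda=\Lambda_\phi(x):=\frac{-2(x+\Re\Xi(x,\phi))}{B(x)-1}.
\]
We have $2/\Lambda_0(x)=\int_0^1e^{-xt}P(Y>t)\,dt$. So $\Lambda_0$ increases from $0$ to $\lambda_c$ on $(-\infty,0)$, with $(\log\Lambda_0)'$ bounded below by a positive constant. For any $x_1<0$, the difference $\log\Lambda_\phi-\log\Lambda_0$ is $O(|\phi|)$ in $C^1(-\infty,x_1]$.

Fix $\lambda_1<\lambda_c$; it suffices to prove the theorem for $\lambda<\lambda_1$. By the above there is a neighborhood $O_1$ of $0$ such that for $\phi\in O_1$ the equation $\Lambda_\phi(x)=\lambda$ has a simple solution depending analytically on $\lambda\in(0,\lambda_1)$. Let $\theta(\phi)=\lambda(1-B(x))$ be the corresponding real number. Then $\theta(0)=\theta_0$. For $\phi\neq0$, (\ref{rigid}) gives $\Re\Xi<0$, and therefore $\theta(\phi)<\theta_0$.

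As $\lambda\to0$ we have $x/\log\lambda\to1$. By Lemma \ref{lemNonzero}, outside countably many $\lambda$ the numerator $\hat\nu(z_1,z_2)$ is nonzero for every $j$ with $\phi^j\in O_1$.

Next we separate these roots. Shrink $O_1$ so that $\phi^j\in O_1$ forces $\phi^j_l=0$ whenever $\alpha_l$ is rational. Let $\alpha_l$ now be the largest irrational value. From (\ref{XiEq}),
\[
\Re\Xi(x,\phi^j)/\pi_l(x)\to\cos(2\pi j\alpha_l)-1\qquad\text{as }x\to-\infty .
\]
The limit determines $|j|$. So for $|j|\neq|k|$ the analytic functions $\theta(\phi^j)$ and $\theta(\phi^k)$ of $\lambda$ are not identical. After removing countably many further $\lambda$, their values are distinct. Fix one of the remaining $\lambda$.

\subsection{Continuation near $\theta_0$}
Let $x(w)<0$ solve $B(x)=|w|$. The function $g_{|w|}$ is decreasing and dominates $|g_w|$. Hence (\ref{ghat}) gives $g_w(t)=O(e^{\kappa t})$ for each $\kappa>x(w)$, and (\ref{Fdef}) converges for $\Re\xi>2x(w)$. By convexity $B(\sigma/2)<1-\sigma/\lambda$ for $\theta_0<\sigma<0$. So Lemma \ref{lemIdentity} continues $\psi$ across the positive imaginary axis to the whole strip $\theta_0<\Re\theta<0$.

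Put $x_0=\theta_0/2$ and $w_0=B(x_0)$. Choose a small $\epsilon$, and then a small neighborhood $O\subset O_1$ of $0$. For $\phi\in\overline O$ and $w$ near $w_0$, the equation $B_\phi(z)=w$ has exactly one solution $z(w,\phi)$ in $|z-x_0|\leq\epsilon$. It is simple and lies within $\epsilon/2$ of $x_0$. Let ${\mathcal J}=\{j:\phi^j\in O\}$ and $z_j=2\pi ij+z(w,\phi^j)$. Define $c_j$, $Z_\bj$ and $C_\bj$ from these points by the formulas of Section \ref{secSeries}. The bounds (\ref{conv}) remain valid.

By (\ref{rigid}) and compactness there is $\delta>0$ with the following property for $w$ near $w_0$. On $\Re z\geq x_0-\delta$, the modulus $|w-B(z)|$ is bounded below outside the discs $|z-2\pi ij-x_0|<\epsilon$, $j\in{\mathcal J}$. It is also bounded below on their boundaries. By Lemma \ref{lemSum} and the maximum principle,
\[
\hat g_w(z)-\sum_{j\in{\mathcal J}}\frac{c_j}{z-z_j}
\]
is analytic and $O(\log|z|/|z|)$ on that half plane. The Paley-Wiener theorem gives
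\[
g_w(t)=\sum_{j\in{\mathcal J}}c_je^{z_jt}+e^{(x_0-\delta)t}f_w(t),
\]
where $f_w\in L^2(0,\infty)$ depends analytically on $w$. For $w$ close to $w_0$ we have $\Re z_j\leq x(w)<x_0+\delta/4$, so the sum lies in $e^{(x_0+\delta/2)t}L^2$.

Insert this in (\ref{Fdef}). By the Cauchy-Schwarz inequality, the products containing $f_w$ contribute a function analytic for $\Re\xi>\theta_0-\delta/2$. The remaining product is integrated term by term for $\Re\xi>0$, and the result is continued in $\xi$. Setting $\xi=\theta$, we find that near $\theta_0$, for $\Re\theta>\theta_0$,
\begin{equation}\label{local}
\psi(\theta)=H_0(\theta)+e^{-\theta}\sum_{j\in{\mathcal J}\cap(-{\mathcal J})}\frac{C_{(j,-j)}(\theta)}{\theta-z(w,\phi^j)-z(w,-\phi^j)} .
\end{equation}
Here $H_0$ is analytic at $\theta_0$. It absorbs the terms with $n(\bj)\neq0$, whose denominators are at least $|n(\bj)|$ in modulus.

For $\phi=0$ the denominator has a simple zero at $\theta_0$. So if $O$ is small, then on a fixed disc about $\theta_0$ each denominator has the single zero $\theta(\phi^j)$ and is at least $|\theta-\theta(\phi^j)|/K$ in modulus. These zeroes are real, so (\ref{local}) continues $\psi$ to the upper half of a disc about $\theta_0$.

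Approach a zero $\theta(\phi^j)$ in this disc vertically, with $j\neq0$. By dominated convergence $(\theta-\theta(\phi^j))\psi(\theta)$ tends to the sum of the two equal residues of the terms $\pm j$, which is nonzero.

The closure of $\{\phi^j\}$ is an infinite closed subgroup of a torus, so it contains an arc through $0$. The function $\theta(\phi)$ is continuous and is less than $\theta_0$ for $\phi\neq0$. Hence the closure of the set of points $\theta(\phi^j)$ contains an interval with right endpoint $\theta_0$. A short such interval is a natural boundary arc.

If (\ref{gap}) held, $\psi$ would be meromorphic on $\Re\theta>-\gamma-\epsilon$ with a pole at $-\gamma$. Analyticity in the strip would force $-\gamma\leq\theta_0$. Then $\psi$ would be meromorphic near $\theta_0$, which it is not.
\qed

\section{Spectral Expansion of the Tail}\label{secDens}

We prove Theorem \ref{thmDens}, so (\ref{core}) holds with $m>0$.

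\subsection{Meromorphic continuation}
Fix $w_*$ with $|w_*|>1$, and a large $L$. On the line $\Re z=-L$ we have $B(z)=O(|z|^{-m})$. Since $B$ is bounded to the right of this line, Poisson's formula shows that $B\to0$ as $|\Im z|\to\infty$, uniformly in $-L\leq\Re z\leq1$. So $B(z)=w_*$ has finitely many solutions with $\Re z\geq-L$. Adjust $L$ so that none is on the line. The same then holds for $w$ near $w_*$.

On the line, $\hat g_w(z)-1/(wz)=O(|z|^{-1-m})$. Moving the inversion contour there gives $g_w(x)=e_w(x)+O(e^{-Lx})$, where $e_w$ is the finite sum of residues. Both parts are analytic in $w$ and bounded for $x>0$.

Let $Q_w(\xi)=\prod(\xi-z_1-\dots-z_s)$, the product being over all $s$-tuples of these solutions, counted with multiplicity. Its coefficients are analytic in $w$, and $Q_w(d/dx)$ annihilates $\prod_ie_w(x-v_i)$. It follows that $Q_w(\xi)F(\xi,w)$ is analytic for $\Re\xi>-L$ and $w$ near $w_*$.

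Thus $F$ is meromorphic on ${\mathbb C}\times\{|w|>1\}$. The curve $w=1-\xi/\lambda$, $|w|>1$, is connected. It is not contained in the polar set, because $F$ is analytic for $\Re\xi>0$. So $\psi$ is meromorphic on $|w|>1$ and its poles there are roots. The remaining disc lies in $\Re\theta\geq0$, where $\psi$ is analytic by Lemma \ref{lemAnalytic}.

Since $m>0$, (\ref{zetaAsym}) shows that $\Re Z_\bj\to-\infty$ as $\bj\to\infty$. Only finitely many terms of (\ref{series}) are therefore singular in a bounded set, and Proposition \ref{propSeries} gives the assertion about residues.

\subsection{Inversion}
Let $\chi$ be smooth with compact support in $(1,\infty)$, and put $\tilde\chi(\theta)=\int\chi(t)e^{\theta t}dt$. Then $e^{-\theta}\tilde\chi(\theta)=O(|\theta|^{-2})$ on $\Re\theta\leq0$, and
\[
\E[\chi(W)]=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\psi(\theta)\tilde\chi(\theta)\,d\theta .
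\]
Replace the middle of the contour by a left semicircle of radius greater than $R$ that meets no root. This collects finitely many residues.

On the new contour the sum of the absolute values of the terms $C_\bj/(\theta-Z_\bj)$ is bounded, by (\ref{bounds}) and (\ref{conv}). So we may integrate (\ref{series}) term by term and close each contour to the left. The function $H$ contributes nothing. Each denominator has at most one zero to the left of the contour. This is because $|Z_\bj'|\leq1/2$, and any two points there are joined by a path at most $\pi/2$ times as long as their distance.

At such a zero $\theta$, (\ref{core}) and $|w|>1$ give $e^{\Re z_{j_i}}\leq K|z_{j_i}|^{-m}$. Therefore, for $t>1$,
\[
|r(\bz_\bj)e^{\theta t}|\leq2|C_\bj|\,e^{(t-1)\Re Z_\bj}\leq K_t\prod_i(1+|j_i|)^{-1-m(t-1)},
\]
which is summable over $\bj$. So on $(1,\infty)$ the law of $W$ has density $\sum{\rm Res}(\psi(\theta)e^{\theta t})$. All poles have negative real part, and all but finitely many have real part at most $-1$. We may thus integrate term by term over $(t,\infty)$. This gives (\ref{tail}) and proves (a).

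\subsection{Counting the poles}
Suppose that $n(\bj),n(\bj')\geq n_0$, that $\bj'$ is not a permutation of $\bj$, and that $\theta_\bj=\theta_{\bj'}$ for all $\lambda$. Then
\[
\sum_k\zeta(\ell-2\pi ij_k)=\sum_k\zeta(\ell-2\pi ij_k')
\]
along a nonconstant curve in $\ell$, and hence identically. The sequence $h\mapsto\zeta(\ell-2\pi ih)$ then satisfies a nontrivial linear recurrence with constant coefficients. So does $\zeta(\ell-2\pi ih)-2\pi ih$, which by (\ref{zetaAsym}) is asymptotic to $-m\log h$. This is impossible, since a linear recurrent sequence that is $o(h)$ is bounded.

Consequently, outside countably many $\lambda$, the roots $\theta_\bj$ are distinct except for permutations of $\bj$, and by Corollary \ref{corNonzero} their residues are nonzero. Fix $n$ so large that no index $\bj'$ with $n(\bj')<n_0$ shares a root with an index having $n(\bj)=n$. Then the indices $(k,n-k,0,\dots,0)$, $k>n$, give distinct poles of $\psi$. By (\ref{zetaAsym}) these satisfy $|\theta_\bj|\leq K(\log|\theta_\bj|+\log k)$, so $|\theta_\bj|=O(\log k)$. This proves (b).
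\qed

\section{Auxiliary Results from Analysis}

\begin{lem}\label{lemSum}
Let the points $z_j$ have imaginary parts at least $1$ apart, with $|z_j|\geq\epsilon$ and $|c_j|\leq K/|z_j|$. At points $z$ whose distance from every $z_j$ is at least $\epsilon$,
\[
\sum_j\frac{|c_j|}{|z-z_j|}=O\Bigl(\frac{\log(2+|z|)}{1+|z|}\Bigr).
\]
If also $\sup_j\Re z_j<\kappa$, then $\sum_jc_je^{z_jx}$ converges in $e^{\kappa x}L^p(0,\infty)$ for $2\leq p<\infty$, and its Laplace transform is $\sum_jc_j/(z-z_j)$.
\end{lem}
\noindent{\bf Proof}
There are $O(1+\rho)$ points with $|z_j|\leq\rho$, so the sum is bounded for bounded $z$. For large $|z|$, the points with $|z_j|\leq|z|/2$ contribute $O(\log|z|/|z|)$, and those with $|z_j|\geq2|z|$ contribute $O(1/|z|)$. The remaining $O(|z|)$ points have $c_j=O(1/|z|)$, and by separation the sum of $1/|z-z_j|$ over them is $O(\log|z|)$.

On $\Re z=\kappa$ the series therefore converges in $L^{p'}$ for every $p'>1$, by dominated convergence. The Hausdorff-Young inequality gives the second claim.
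\qed

\begin{lem}\label{lemHypo}
Let $T(\phi)=\sum_ke^{i\phi_k}$ on ${\mathbb T}$. For large $A$, the function $\Re T-A(\Im T)^2$ attains its maximum $s-2$ only at the permutations of $(0,\dots,0,\pi)$, and these maxima are nondegenerate.
\end{lem}
\noindent{\bf Proof}
On $[-\pi,\pi]$ we have $|t-\sin t|\leq\frac\pi2(1-\cos t)$, with equality only at $0$ and $\pm\pi$. Indeed, on $[0,\pi]$ the difference vanishes at both ends and has derivative $\sin t\,(\frac\pi2-\tan\frac t2)$.

Take each $\phi_k$ in $[-\pi,\pi]$, so that $|\sum\phi_k|\geq\pi$. If $\Im T=0$, then
\[
\pi\leq\Bigl|\sum_k(\phi_k-\sin\phi_k)\Bigr|\leq\frac\pi2(s-\Re T).
\]
So $\Re T\leq s-2$, with equality only at the stated points.

Near one of them write $\phi=(x_1,\dots,x_{s-1},\pi-X)$, where $X=\sum x_k$. Then
\[
\Re T-A(\Im T)^2=s-2-\tfrac12|x|^2-(4A-\tfrac12)X^2+O(|x|^4).
\]
For $A=1$, and hence for all $A\geq1$, this is less than $s-2$ on fixed punctured neighborhoods of the stated points. Outside these neighborhoods, $\Im T$ does not vanish on the compact set where $\Re T\geq s-2$. So any large $A$ will do.
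\qed

\begin{lem}\label{lemWH}
Let $G\not\equiv0$ be meromorphic in an open vertical strip and countably singular. Suppose that $G=G_+G_-$ or $G=G_++G_-$ there, where $G_+$ is meromorphic in the strip and to its right, and $G_-$ is meromorphic in the strip and to its left. Then $G_+$ and $G_-$ are countably singular.
\end{lem}
\noindent{\bf Proof}
Take a path that starts in the strip and avoids the exceptional set $E$ of $G$. Cut it at finitely many points of the strip, so that each piece lies in the half plane of $G_+$ or in that of $G_-$. At each cut express the current one of $G_\pm$ through the other and $G$. The germ of $G$ introduced there can be reached within the strip while avoiding $E$, so it continues along the rest of the path.
\qed

\section{Conclusions and Remaining Challenges}

With several servers the singularities of the waiting time transform come from sums of $s$ single-server solutions of $B(z)=w$. Under (\ref{core}) with $m>0$ these sums are discrete, and they give an exact expansion of the tail for $t>1$. For the incommensurate laws of Theorems \ref{thmArcs} and \ref{thmTwo} they accumulate along arcs. Since a general formula would have to cover those laws, there is no formula for the M/G/s transform within the class of Corollary \ref{corNo}, for any $s\geq2$.

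Several questions remain. We do not know whether the countable exceptional sets of arrival rates are empty. For $s\geq3$ we have found natural boundary arcs only for two service values, since the proof needs roots lying exactly on the boundary of a cluster. The coefficients (\ref{resid}) contain $\hat\nu$, for which we have no explicit expression, so an efficient way to compute it would make (\ref{tail}) a practical tool. Finally, our results concern the transform as a function of $\theta$. They leave open whether the mean waiting time, as a function of $\lambda$ or $\alpha$, has a similar obstruction.

\end{document}
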